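# A short proof of adaptive posterior contraction for exponential-variance priors in the Gaussian sequence model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pati & Bhattacharya showed that a hierarchical exponential-variance prior on an infinite normal mean adapts, up to a logarithmic factor, to every level of Sobolev smoothness. We give an elementary proof of their theorem under the same assumptions. The proof compares a posterior draw with a projection estimator, using two Gaussian integrals and one Kullback–Leibler divergence. It needs no prior concentration bound, sieve or covering number, and no analysis of the posterior of the hyperparameter. It also gives a smaller power of the logarithm and uniformity over Sobolev balls.

*Keywords:* adaptation; change of measure; Gaussian prior; posterior contraction; sequence model.

## 1. Introduction

Suppose that we observe

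$$X_i=\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots, \tag{1}$$

where the $Z_i$ are independent standard normal variables and $\theta\in\ell_2$ is unknown. This is the white noise model written in an orthonormal basis [1]. Over a Sobolev ball of smoothness $\beta$, the smallest achievable error in the $\ell_2$ norm is of order $n^{-\beta/(2\beta+1)}$ [2].

Zhao [3] attained this rate with Gaussian priors whose variances decay like a power of $i$ matched to $\beta$. Belitser & Ghosal [4] obtained adaptation by placing a discrete prior on that power. Motivated by the rescaled Gaussian processes of van der Vaart & van Zanten [5], Pati & Bhattacharya [6] used the variances $a^{-1}e^{-i/a}$ with a prior on $a$. Their main result, Theorem 3.2 of [6], gives posterior contraction at the minimax rate, up to a logarithmic factor, for every $\beta>0$.

The existing arguments for such priors have several stages. The one in [6] combines a lower bound on the prior mass of small balls, as in the general theory of [7], with a separate result bounding the Sobolev norm under the posterior.[^1] For related Gaussian processes, [5] and Castillo, Kerkyacharian & Picard [8] estimate small ball probabilities and the entropy of reproducing kernel Hilbert spaces. Hadji & Szabó [9] treat exponential-variance priors with $a$ restricted to an interval depending on $n$, starting from an analysis of the marginal likelihood in $a$. Rousseau & Szabó [10] locate the hyperparameter in a general setting, under testing and entropy conditions.

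In this note we give a direct proof. If $\theta$ is drawn from the prior and the data are drawn given $\theta$, it is exponentially unlikely that $\theta$ lies more than five times as far from a fixed point $\theta_0$ as the projection estimator does. A change of measure transfers this comparison to posterior draws under the true parameter $\theta_0$. The posterior then inherits the rate of the projection estimator.

Several of the ingredients are known. Giné & Nickl [11] and Ray [12] used projection estimators in place of entropy conditions. Discarding events of exponentially small prior probability is a device of Barron, Schervish & Wasserman [13], and Kleijn [14] develops a general passage from prior-averaged to frequentist statements. Our change of measure is a case of the Donsker–Varadhan inequality [15]; see Zhang [16] for its use in studying posteriors. The divergence bound follows the approach of Barron [17] and, for Gaussian priors, Seeger, Kakade & Foster [18]. The step that we believe to be new is the comparison in Lemma 3.2, which holds with the same constants for every $a$ up to the dimension of the estimator.

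[^1]: The proofs of [6] are in a supplement that we have not seen. Our description follows its main text, in particular its Lemmas 3.1 and 3.2. Neither lemma is used here.

## 2. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$ norm and put $\Theta_\beta(B)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le B\}$ and $\Theta_\beta=\bigcup_{B>0}\Theta_\beta(B)$. The law of $X=(X_1,X_2,\dots)$ in (1) is $P_\theta$, with expectation $\mathbb E_\theta$. Constants implied by $\lesssim$ depend only on $\beta$, $B$ and the hyperprior density $h$ introduced below.

The projection estimator of dimension $k$ is $\hat\theta^{(k)}=(X_1,\dots,X_k,0,0,\dots)$. For $\theta_0\in\Theta_\beta(B)$,

$$\mathbb E_{\theta_0}\|\hat\theta^{(k)}-\theta_0\|^2=\frac kn+\sum_{i>k}\theta_{0i}^2\le \frac kn+Bk^{-2\beta}. \tag{2}$$

Fix the true parameter $\theta_0$. The laws $P_\theta$, $\theta\in\ell_2$, are mutually absolutely continuous, and we set $L_\theta=dP_\theta/dP_{\theta_0}$. For a prior $\Pi$ on $\ell_2$, let

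$$m(X)=\int L_\theta(X)\,\Pi(d\theta),\qquad \Pi(d\theta\mid X)=\frac{L_\theta(X)\,\Pi(d\theta)}{m(X)},\qquad K=-\mathbb E_{\theta_0}\log m(X).$$

Thus $K$ is the Kullback–Leibler divergence from $P_{\theta_0}$ to the prior predictive law of $X$.

We use two joint laws for $(\theta,X)$:

$$\mathbb Q(d\theta,dX)=\Pi(d\theta)\,P_\theta(dX),\qquad \mathbb P(d\theta,dX)=P_{\theta_0}(dX)\,\Pi(d\theta\mid X).$$

Posterior contraction is a statement about $\mathbb P$, but calculation is easier under $\mathbb Q$. The definitions give $d\mathbb Q=m\,d\mathbb P$. For an event $A$ and $T>0$, take $y=e^{T\mathbf 1_A}m$ in the inequality $\log y\le y-1$ and integrate against $\mathbb P$. This yields

$$T\,\mathbb P(A)\le K+(e^T-1)\,\mathbb Q(A). \tag{3}$$

## 3. Prior specification and main results

This section states the theorem and the two lemmas behind it. Complete proofs are in the Appendix.

For $a>0$, let $\Pi_a$ be the prior of [6], under which the coordinates are independent and

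$$\theta_i\sim N(0,\tau_i^2),\qquad \tau_i^2=\tau_i^2(a)=a^{-1}e^{-i/a}. \tag{4}$$

For a density $h$ on $(0,\infty)$, the hierarchical prior is $\Pi=\int\Pi_a\,h(a)\,da$. We write $m_a$, $K_a$ and $\mathbb Q_a$ for the objects of Section 2 formed with $\Pi_a$ in place of $\Pi$. Then $m=\int m_a\,h(a)\,da$ and $\mathbb Q=\int\mathbb Q_a\,h(a)\,da$.

Our first lemma replaces the usual prior concentration bound.

**Lemma 3.1.** *If $\theta_0\in\Theta_\beta(B)$, $n\ge3$ and $1\le a\le n/e$, then*

$$2K_a\le 4a\log^2n+B\left[ea+n\{a\log(n/a)\}^{-2\beta}\right].$$

The assumption on $h$ is that of [6]: there are $C_1,C_2,D_1,D_2>0$ and $p,q\ge0$ such that, for all large $x$,

$$C_1x^p\exp(-D_1x\log^qx)\le h(x)\le C_2x^p\exp(-D_2x\log^qx). \tag{5}$$

**Theorem 3.1.** *Let $h$ satisfy (5), let $\beta,B>0$, and put*

$$\delta_n=\left(\frac{\log^r n}{n}\right)^{\beta/(2\beta+1)},\qquad r=\max(1,q-1).$$

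*There are constants $C$ and $n_0$, depending only on $\beta$, $B$ and $h$, such that for all $n\ge n_0$ and $M\ge1$,*

$$\sup_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|>M\delta_n\mid X\big)\le \frac CM. \tag{6}$$

*In particular, if $\theta_0\in\Theta_\beta$ and $\epsilon_n=n^{-\beta/(2\beta+1)}(\log n)^t$ with $t>r\beta/(2\beta+1)$, then*

$$\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|>\epsilon_n\mid X\big)\to0. \tag{7}$$

Theorem 3.2 of [6] asserts (7), with some constant multiple of $\epsilon_n$ as the radius, for

$$t>\max\left\{2\beta-\frac q2,\ \frac q2,\ \frac{2\beta}{2\beta+1}\right\}. \tag{8}$$

Our threshold $r\beta/(2\beta+1)$ is less than $2\beta/(2\beta+1)$ when $q\le2$, and less than $q/2$ when $q>2$. Theorem 3.1 therefore contains that result for every $\beta>0$ and $q\ge0$. For $q\le2$ the rate is $\delta_n=(\log n/n)^{\beta/(2\beta+1)}$.

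The central step of the proof is the following comparison, which requires no smoothness.

**Lemma 3.2.** *For every $\theta_0\in\ell_2$, all integers $n,k\ge1$ and every $0<a\le k$,*

$$\mathbb Q_a\big(\|\theta-\theta_0\|>5\|\hat\theta^{(k)}-\theta_0\|\big)\le e^{-k/4}.$$

### 3.1. Connection with sieve arguments

We explain informally why Lemma 3.2 achieves more than the usual use of a projection estimator. This explanation is not part of the proof.

In the method of [11, 12], the prior must put nearly all its mass on a sieve such as $\{\theta:\sum_{i>k}\theta_i^2\le\epsilon_n^2\}$. Under $\Pi_a$ this tail sum is about $e^{-k/a}$, so $k$ must be at least of order $a\log n$. When $q=0$, the tail of $h$ only allows one to discard values of $a$ beyond the order of $n\delta_n^2$. The resulting rate $\sqrt{k/n}$ is $\delta_n\sqrt{\log n}$. This does not cover the range (8) for small $\beta$.

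Lemma 3.2 needs only $k\ge a$, because it does not require the tail sum to be small. If the prior variances beyond $k$ are large, those before $k$ are larger still. The estimator is then too dispersed to be near any fixed point. Both effects are measured by the variance of $X_k$, which cancels from the comparison.

## 4. Discussion

The proof separates the roles of the assumptions. The upper bound on $h$ makes the posterior competitive with every projection estimator whose dimension is much larger than $1+K$; see (9) below. The lower bound on $h$ serves only to estimate $K$. Lemma 3.2 uses just two properties of the variances: they decrease in $i$, and $\sum_{i>k}\tau_i^2\le k\tau_k^2$. It therefore applies to other Gaussian sequence priors with these properties.

We do not claim that the logarithmic factor in $\delta_n$ is optimal, although lower bounds for a related prior are given in [8]. An extension to Gaussian process regression would need further work, since the eigenfunctions of the covariance then depend on $a$.

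## Appendix: Proofs

### Proof of Lemma 3.1

Under $\mathbb Q_a$ the $X_i$ are independent $N(0,n^{-1}+\tau_i^2)$. Under $P_{\theta_0}$ they are independent $N(\theta_{0i},n^{-1})$. Adding the divergences of the coordinates gives

$$2K_a=\sum_i\left\{\log(1+n\tau_i^2)+\frac{n\theta_{0i}^2-n\tau_i^2}{1+n\tau_i^2}\right\}\le\sum_i\log(1+ne^{-i/a})+\sum_i\theta_{0i}^2\min(n,ae^{i/a}).$$

In the first sum on the right, each term with $i\le a\log n$ is at most $2\log n$. By $\log(1+x)\le x$, the other terms add up to at most $\sum_{j\ge0}e^{-j/a}\le1+a$. The first sum is thus at most $4a\log^2n$.

The second sum is at most $B\sup_{x\ge1}g(x)$, where $g(x)=x^{-2\beta}\min(n,ae^{x/a})$. Put $x_0=a\log(n/a)\ge1$. The function $\log g$ is convex on $[1,x_0]$ and decreasing on $[x_0,\infty)$. Hence

$$\sup_{x\ge1} g(x)=\max\{g(1),g(x_0)\}\le ea+nx_0^{-2\beta}.\qquad\blacksquare$$

### Proof of Lemma 3.2

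All expectations in this proof are under $\mathbb Q_a$. Let $v=n^{-1}+\tau_k^2$ be the variance of $X_k$, and set

$$U=\|\hat\theta^{(k)}-\theta_0\|^2/v,\qquad V=\|\theta-\hat\theta^{(k)}\|^2/v.$$

The variables $X_1,\dots,X_k$ are independent normals with variances at least $v$, so their densities are bounded by $(2\pi v)^{-1/2}$. Keeping only the first $k$ coordinates in $U$, we obtain

$$\mathbb E\,e^{-4U}\le\left\{(2\pi v)^{-1/2}\int_{\mathbb R}e^{-4x^2/v}\,dx\right\}^k=8^{-k/2}\le e^{-k}.$$

The coordinates of $\theta-\hat\theta^{(k)}$ are $-n^{-1/2}Z_i$ for $i\le k$ and $\theta_i$ for $i>k$. They are independent centred normals. Their variances $w_i$ are at most $v$, and since $a\le k$,

$$\sum_iw_i=\frac kn+\frac{\tau_k^2}{e^{1/a}-1}\le\frac kn+a\tau_k^2\le kv.$$

Using $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$, we find

$$\mathbb E\,e^{V/4}=\prod_i\left(1-\frac{w_i}{2v}\right)^{-1/2}\le e^{k/2}.$$

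By the triangle inequality, the event in the lemma implies $V>16U$. The Markov and Cauchy–Schwarz inequalities bound its probability by

$$\mathbb E\,e^{V/8-2U}\le\big(\mathbb E\,e^{V/4}\;\mathbb E\,e^{-4U}\big)^{1/2}\le e^{-k/4}.\qquad\blacksquare$$

### Proof of Theorem 3.1

Fix $\theta_0\in\Theta_\beta(B)$.

*Step 1: comparison with the estimator.* Let $A_k$ be the event in Lemma 3.2. The upper bound in (5) gives $h$ an exponential tail. Hence there is $c\in(0,1/4]$, depending only on $h$, such that for all $k\ge1$,

$$\mathbb Q(A_k)\le e^{-k/4}+\int_k^\infty h(a)\,da\lesssim e^{-ck}.$$

Applying (3) with $T=ck$ gives

$$\mathbb P(A_k)\lesssim\frac{1+K}{k}. \tag{9}$$

*Step 2: the size of $K$.* The definition of $\delta_n$ can be written as

$$n\delta_n^2=\delta_n^{-1/\beta}\log^rn. \tag{10}$$

Put $b=\delta_n^{-1/\beta}/\log n$, so that $\log b/\log n\to1/(2\beta+1)\in(0,1)$. For large $n$, every $a\in[b,b+1]$ then lies in the ranges of (5) and Lemma 3.1, and satisfies $a\le2b$ and $\log(n/a)\gtrsim\log n$. The lower bound in (5) gives $-\log h(a)\lesssim b\log^qn$ for these $a$.

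Since $m\ge\int_b^{b+1}m_a\,h(a)\,da$, Jensen's inequality and Lemma 3.1 give

$$K\le\int_b^{b+1}\{K_a-\log h(a)\}\,da\lesssim b\log^{r+1}n+n(b\log n)^{-2\beta}=2n\delta_n^2. \tag{11}$$

Here we used $r+1=\max(2,q)$ and (10).

*Step 3: conclusion.* Take $k=\lceil Mn\delta_n^2\rceil$. For large $n$, (10) shows that $n\delta_n^2\ge\delta_n^{-1/\beta}\ge1$. Therefore $k/n\le2M\delta_n^2$ and $k^{-2\beta}\le\delta_n^2$. Combining (9), (11) and Markov's inequality applied to (2), we get

$$\begin{aligned}
\mathbb P\big(\|\theta-\theta_0\|>M\delta_n\big)&\le\mathbb P(A_k)+P_{\theta_0}\big(5\|\hat\theta^{(k)}-\theta_0\|>M\delta_n\big)\\
&\lesssim\frac{n\delta_n^2}{k}+\frac{k/n+Bk^{-2\beta}}{M^2\delta_n^2}\lesssim\frac1M.
\end{aligned}$$

The left side is the expected posterior probability in (6). Neither the constants nor the required size of $n$ depend on $\theta_0$ or $M$, so (6) holds. Taking $M=\epsilon_n/\delta_n\to\infty$ gives (7). $\blacksquare$
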